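# A Short Convergence Proof for a Three-Block ADMM-like Splitting Method with Positive-Indefinite Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan studied a partially parallel ADMM-like method for three-block separable convex minimization. They showed that it converges when its proximal parameter satisfies $\tau\ge0.6$, although the proximal matrix may then be indefinite, and they later lowered the threshold to $0.5$. We give a short, self-contained proof for the whole range $\tau>0.5$. As in their work, a saddle point is assumed to exist, the subproblems are assumed solvable from every point, and the matrices of the two parallel blocks have full column rank. The indefiniteness is handled by the nonexpansiveness of each subproblem and one identity between two vectors. No matrix is decomposed and no auxiliary parameter is tuned. The same estimate gives the ergodic $O(1/t)$ rate for $\tau\ge0.5$.

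**Keywords:** Convex programming, alternating direction method of multipliers, three-block, positive-indefinite proximal regularization, nonexpansiveness, convergence analysis.

## 1 Introduction

We consider the separable model

$$\min\{\theta_1(x)+\theta_2(y)+\theta_3(z)\mid Ax+By+Cz=b,\ x\in\mathcal X,\ y\in\mathcal Y,\ z\in\mathcal Z\}.\tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X,\mathcal Y,\mathcal Z$ are nonempty closed convex sets, $b\in\mathbb R^m$, and $A,B,C$ are matrices of matching sizes. Its Lagrangian and its augmented Lagrangian with penalty $\beta>0$ are

$$\begin{aligned}L(x,y,z,\lambda)&=\theta_1(x)+\theta_2(y)+\theta_3(z)-\lambda^T(Ax+By+Cz-b),\\ \mathcal L_\beta(x,y,z,\lambda)&=L(x,y,z,\lambda)+\tfrac\beta2\|Ax+By+Cz-b\|^2.\end{aligned}$$

With two blocks, minimizing $\mathcal L_\beta$ one block at a time leads to the alternating direction method of multipliers (ADMM) [5]. With three blocks, both the Gauss–Seidel and the Jacobian splitting can diverge [3, 7]. He, Tao and Yuan [9] proposed a remedy which updates $x$ first and then updates $y$ and $z$ in parallel, with a proximal parameter $\tau>0$:

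$$\left\{\begin{aligned}
x^{k+1}&\in\arg\min\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)\mid x\in\mathcal X\},\\
y^{k+1}&\in\arg\min\{\mathcal L_\beta(x^{k+1},y,z^k,\lambda^k)+\tfrac{\tau\beta}2\|B(y-y^k)\|^2\mid y\in\mathcal Y\},\\
z^{k+1}&\in\arg\min\{\mathcal L_\beta(x^{k+1},y^k,z,\lambda^k)+\tfrac{\tau\beta}2\|C(z-z^k)\|^2\mid z\in\mathcal Z\},\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}+Cz^{k+1}-b).
\end{aligned}\right.\tag{1.2}$$

For $\tau<1$, the proximal matrix of the joint $(y,z)$-step may be indefinite. Nevertheless, the main theorem of He and Yuan [11, Theorem 7.1] states that $(y^k,z^k,\lambda^k)$ converges to the corresponding part of a saddle point when $\tau\ge0.6$. Its setting is the following.

- **(A1)** $L$ has a saddle point.
- **(A2)** The subproblems in (1.2) have minimizers for every choice of $(y^k,z^k,\lambda^k)$.
- **(A3)** $B$ and $C$ have full column rank.

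Condition (A3) is stated in that theorem. Its proof uses (A1) when it fixes a primal-dual solution, and (A2) when it associates a vector $x^\infty$ with a cluster point. The conclusion implies (A1), and Example 5.2 shows that (A2) cannot be omitted.

The optimal threshold $0.5$ was found in [12]. It corresponds to the factor $3/4$ for the linearized ADMM [8] and to the step-size bound $4/3$ for the Chambolle–Pock method [2], proved in [1, 13, 14]. The existing arguments run along the following lines.

- In [11], the optimality conditions of two consecutive iterations are added. This produces a product of two consecutive primal increments through the indefinite matrix. The matrix is written as a difference of semidefinite matrices, and the two parts are estimated separately.
- To reach the sharp constant along this line, one mixes that estimate with a second one from Young's inequality, using suitably chosen weights. See [4, Section 5.3.2] for a recent account, and also [8, 12, 13]. The proof in [14] uses a spectral decomposition to reduce the question to a theorem of [6].
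- The proof of Banert, Upadhyaya and Giselsson [1], which also allows other extrapolation parameters, is the closest to ours. It works with the same increments and a similar Lyapunov function. It keeps the product of consecutive primal increments, and treats the resulting form in three vectors by three successive completions of squares and two lemmas on the signs of the coefficients.

Our purpose is to show that this product need not appear at all. We compare consecutive iterations only through nonexpansiveness, which bounds the *length* of the new increment by $\|s+c\|$. Here $s$ is the old increment and $c$ is a scaled increment of the multiplier. The term to be estimated is $\|s\|^2+2s^Tc$, and

$$\|s\|^2+2s^Tc=\tfrac12\big(\|s+c\|^2-\|s\|^2\big)+\|s+\tfrac12c\|^2-\tfrac34\|c\|^2.\tag{1.3}$$

The first term on the right is bounded below by a telescoping difference, the second is a square, and the coefficient $3/4$ in the third gives the sharp threshold. We apply this to $y$ and to $z$ separately, and obtain convergence under (A1)–(A3) for every $\tau>0.5$.

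The contribution is this step, and not the range of $\tau$, which is due to [12]. Nonexpansiveness of proximal maps goes back to Moreau [15]. The auxiliary multiplier, the one-step inequality of Section 3, the use of the previous increment in a Lyapunov function, and the averaging in Section 7 are taken from [9, 10, 11]. We prove everything that we use.

Section 2 collects preliminaries. Section 3 isolates the crossing term and Section 4 estimates it. Section 5 gives two examples, which the proofs do not need. Convergence and the convergence rate are established in Sections 6 and 7, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Variational inequality characterization

Write $u=(x,y,z)$, $w=(u,\lambda)$, $v=(y,z,\lambda)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathcal Z\times\mathbb R^m$. Define

$$\Gamma(\bar w,w)=L(\bar u,\lambda)-L(u,\bar\lambda).$$

This is the quantity $\theta(\bar u)-\theta(u)+(\bar w-w)^TF(w)$ of [11], where $\theta$ is the objective of (1.1) and $F(w)=(-A^T\lambda,-B^T\lambda,-C^T\lambda,Ax+By+Cz-b)$. The function $\Gamma$ is convex in its first argument and changes sign when its arguments are exchanged. A point $w^*\in\Omega$ is a saddle point of $L$ exactly when

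$$\Gamma(w^*,w)\le0\qquad\forall w\in\Omega.\tag{2.1}$$

We denote by $\mathcal V^*$ the set of the $v$-parts of all saddle points.

### 2.2 A reformulation of (1.2)

After dividing the $\theta_i$ and $\lambda$ by $\beta$, we may take $\beta=1$, as in [11]. Put

$$\mu=1+\tau,\qquad\tilde\lambda^k=\lambda^k-(Ax^{k+1}+By^k+Cz^k-b),\qquad\tilde w^k=(u^{k+1},\tilde\lambda^k).$$

Up to a constant, the objective of the $y$-subproblem is $\theta_2(y)-(\tilde\lambda^k)^TB(y-y^k)+\frac\mu2\|B(y-y^k)\|^2$, and similarly for $z$. Hence (1.2) reads

$$\left\{\begin{aligned}
x^{k+1}&\in\arg\min\{\theta_1(x)+\tfrac12\|Ax-(\lambda^k+b-By^k-Cz^k)\|^2\mid x\in\mathcal X\},\\
y^{k+1}&\in\arg\min\{\theta_2(y)+\tfrac\mu2\|By-(By^k+\tilde\lambda^k/\mu)\|^2\mid y\in\mathcal Y\},\\
z^{k+1}&\in\arg\min\{\theta_3(z)+\tfrac\mu2\|Cz-(Cz^k+\tilde\lambda^k/\mu)\|^2\mid z\in\mathcal Z\},\\
\lambda^{k+1}&=\lambda^k-(Ax^{k+1}+By^{k+1}+Cz^{k+1}-b).
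\end{aligned}\right.\tag{2.2}$$

For $k\ge1$, define the increments

$$p^k=B(y^k-y^{k-1}),\qquad q^k=C(z^k-z^{k-1}),\qquad d^k=\tilde\lambda^k-\tilde\lambda^{k-1}.$$

The definitions give

$$\lambda^k=\tilde\lambda^{k-1}-p^k-q^k,\qquad\text{and so}\qquad\tilde\lambda^k-\lambda^k=d^k+p^k+q^k.\tag{2.3}$$

### 2.3 Nonexpansiveness of the subproblems

All three subproblems in (2.2) are covered by the following standard lemma.

**Lemma 2.1** *Let $f$ be a finite convex function, $\mathcal S$ a convex set, $M$ a matrix and $\gamma>0$. If $s$ minimizes $f(\cdot)+\frac\gamma2\|M\cdot-\,c\|^2$ over $\mathcal S$, then*

$$f(s)-f(s')\le\gamma(Ms'-Ms)^T(Ms-c)\qquad\forall s'\in\mathcal S.\tag{2.4}$$

*If moreover $s'$ solves the same problem with the center $c$ replaced by $c'$, then*

$$\|Ms-Ms'\|\le\|c-c'\|.\tag{2.5}$$

**Proof.** For (2.4), compare the objective at $s$ and at $s+\epsilon(s'-s)$, use the convexity of $f$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Adding (2.4) to its counterpart for $s'$ gives $\|Ms-Ms'\|^2\le(Ms-Ms')^T(c-c')$. The Cauchy–Schwarz inequality then gives (2.5). □

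## 3 The positive-indefiniteness in (2.2)

We use the notation

$$\|v\|_H^2=\mu\|By\|^2+\mu\|Cz\|^2+\|\lambda\|^2,\qquad S_k=\|p^k\|^2+\|q^k\|^2,\qquad N_k=\mu S_k-\|p^k+q^k\|^2.$$

Under (A3), $\|\cdot\|_H$ is a norm. The number $N_k$ is the quadratic form of the proximal matrix at the increment of $(y,z)$. It can be negative when $\tau<1$, but $\|p^k+q^k\|^2\le2S_k$ shows that

$$N_k+\tfrac\mu2S_k\ \ge\ N_k+\tfrac34S_k\ \ge\ 0\qquad\text{if }\tau\ge0.5.\tag{3.1}$$

**Lemma 3.1** *Let $\{w^k\}$ be generated by (2.2). For all $k\ge0$ and $w\in\Omega$,*

$$2\Gamma(\tilde w^k,w)\le\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2-N_{k+1}-\|\tilde\lambda^k-\lambda^k\|^2.\tag{3.2}$$

**Proof.** In the three subproblems, the vector $\gamma(Ms-c)$ of (2.4) equals $-\tilde\lambda^k$, $\mu p^{k+1}-\tilde\lambda^k$ and $\mu q^{k+1}-\tilde\lambda^k$, respectively. Summing the three inequalities gives

$$L(u^{k+1},\tilde\lambda^k)-L(u,\tilde\lambda^k)\le\mu(By-By^{k+1})^Tp^{k+1}+\mu(Cz-Cz^{k+1})^Tq^{k+1}.$$

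The multiplier update gives

$$L(u^{k+1},\lambda)-L(u^{k+1},\tilde\lambda^k)=(\tilde\lambda^k-\lambda)^T(\lambda^k-\lambda^{k+1}).$$

The two left-hand sides add up to $\Gamma(\tilde w^k,w)$. On the right-hand sides, use

$$\begin{aligned}
2(By-By^{k+1})^Tp^{k+1}&=\|B(y^k-y)\|^2-\|B(y^{k+1}-y)\|^2-\|p^{k+1}\|^2,\\
2(Cz-Cz^{k+1})^Tq^{k+1}&=\|C(z^k-z)\|^2-\|C(z^{k+1}-z)\|^2-\|q^{k+1}\|^2,\\
2(\tilde\lambda^k-\lambda)^T(\lambda^k-\lambda^{k+1})&=\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2+\|\tilde\lambda^k-\lambda^{k+1}\|^2-\|\tilde\lambda^k-\lambda^k\|^2.
\end{aligned}$$

Since $\tilde\lambda^k-\lambda^{k+1}=p^{k+1}+q^{k+1}$ by (2.3), we obtain (3.2). □

For $k\ge1$, (2.3) gives $\|\tilde\lambda^k-\lambda^k\|^2=R_k-N_k$, where

$$R_k=\mu S_k+2(p^k+q^k)^Td^k+\|d^k\|^2.$$

Thus (3.2) becomes

$$2\Gamma(\tilde w^k,w)\le\big(\|v^k-v\|_H^2+N_k\big)-\big(\|v^{k+1}-v\|_H^2+N_{k+1}\big)-R_k.\tag{3.3}$$

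Everything on the right telescopes except $R_k$.

## 4 Investigation of the crossing term $R_k$

The next lemma is the key step.

**Lemma 4.1** *Let $\{w^k\}$ be generated by (2.2). For all $k\ge1$,*

$$R_k\ge\tfrac\mu2(S_{k+1}-S_k)+\Delta_k,\tag{4.1}$$

*where*

$$\Delta_k=\mu\Big\|p^k+\frac{d^k}{2\mu}\Big\|^2+\mu\Big\|q^k+\frac{d^k}{2\mu}\Big\|^2+\Big(1-\frac3{2\mu}\Big)\|d^k\|^2.\tag{4.2}$$

**Proof.** The centers of the subproblems defining $y^{k+1}$ and $y^k$ differ by $p^k+d^k/\mu$. Hence (2.5) gives

$$\|p^{k+1}\|\le\|p^k+d^k/\mu\|.$$

Take $s=p^k$ and $c=d^k/\mu$ in the identity (1.3), which is verified by expanding the squares. Multiplying by $\mu$ and using the last inequality, we get

$$\mu\|p^k\|^2+2(p^k)^Td^k\ge\frac\mu2\big(\|p^{k+1}\|^2-\|p^k\|^2\big)+\mu\Big\|p^k+\frac{d^k}{2\mu}\Big\|^2-\frac3{4\mu}\|d^k\|^2.$$

The same holds with $q$ in place of $p$. Add the two inequalities, and add $\|d^k\|^2$ to both sides. □

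**Theorem 4.1** *Let $\{w^k\}$ be generated by (2.2), and put $E_k(v)=\|v^k-v\|_H^2+N_k+\frac\mu2S_k$. For all $k\ge1$ and $w\in\Omega$,*

$$E_{k+1}(v)+\Delta_k+2\Gamma(\tilde w^k,w)\le E_k(v).\tag{4.3}$$

**Proof.** Substitute (4.1) into (3.3). □

## 5 Two examples

The last coefficient in (4.2) is positive exactly when $\tau>0.5$. The first example shows that this restriction is necessary. It is a variant of the examples in [11, Section 6] and [1, 13].

**Example 5.1** Take $\theta_i=0$, $A=B=C=1$, $b=0$, $\mathcal X=\{0\}$ and $\mathcal Y=\mathcal Z=\mathbb R$, so that (A1)–(A3) hold. If $y^0=z^0$, then $y^k=z^k$ for all $k$, and

$$\begin{pmatrix}y^{k+1}\\ \lambda^{k+1}\end{pmatrix}=P\begin{pmatrix}y^k\\ \lambda^k\end{pmatrix},\qquad P=\begin{pmatrix}1-2/\mu&1/\mu\\ 4/\mu-2&1-2/\mu\end{pmatrix}.$$

For $0<\tau\le0.5$ we have $\det(I+P)=4-6/\mu\le0$, so $P$ has a real eigenvalue that is at most $-1$. The iteration started at a corresponding eigenvector does not converge.

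The second example shows that (A2) cannot be weakened to solvability along the generated sequence.

**Example 5.2** Take $\mathcal X=\{x\in\mathbb R^2\mid x_1>0,\ x_1x_2\ge1\}$, $\mathcal Y=\mathbb R$, $\mathcal Z=\{0\}$ and the constraint $x_1-y+z=0$. Let $\theta_1=\theta_3=0$ and $\theta_2(y)=\mu(\min\{y,0\})^2$. Then (A3) holds, and $x=(1,1)$, $y=1$, $z=\lambda=0$ is a saddle point. Starting from $v^0=(-1,0,2)$, induction in (2.2) gives

$$x_1^{k+1}=3^{-k},\qquad\tilde\lambda^k=0,\qquad v^k=3^{-k}v^0.$$

Every subproblem encountered is solvable. However, the limit $v=0$ is not in $\mathcal V^*$, because no point of $\mathcal X$ has $x_1=0$.

## 6 Convergence

**Theorem 6.1** *Assume (A1)–(A3), and let $\{w^k\}$ be generated by (2.2) with $\tau>0.5$. Then $\{v^k\}$ converges to a point of $\mathcal V^*$.*

**Proof.** For any saddle point $w^*$, (2.1) gives $\Gamma(\tilde w^k,w^*)\ge0$. Hence (4.3) and (3.1) yield

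$$E_{k+1}(v^*)+\Delta_k\le E_k(v^*),\qquad\|v^k-v^*\|_H^2\le E_k(v^*)\qquad(k\ge1,\ v^*\in\mathcal V^*).\tag{6.1}$$

All coefficients in (4.2) are positive. Thus $\{v^k\}$ is bounded and $\sum_k\Delta_k<\infty$. It follows that $d^k\to0$, and then that $p^k,q^k\to0$. By (2.3) and (A3), $v^{k+1}-v^k\to0$.

Apply (2.5) to the three subproblems in turn. It shows that $Ax^{k+1}$, and then $\tilde\lambda^k$, $By^{k+1}$, $Cz^{k+1}$ and $\lambda^{k+1}$, are single-valued Lipschitz functions of $v^k$. By (A2) and (A3), therefore, $v^{k+1}=T(v^k)$ for a continuous map $T$ defined everywhere. Let $v^{k_j}\to v^\infty$ be a convergent subsequence. Since $T(v^k)-v^k\to0$, we have $T(v^\infty)=v^\infty$.

Now perform one step of (2.2) from $v^\infty$, and call its $x$-iterate $x^\infty$. The increments $p$ and $q$ of this step vanish, so its auxiliary multiplier is $\lambda^\infty$ by (2.3). For this step, (3.2) reads $\Gamma((x^\infty,v^\infty),w)\le0$ for all $w\in\Omega$. Hence $v^\infty\in\mathcal V^*$.

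We may therefore take $v^*=v^\infty$ in (6.1). The sequence $E_k(v^\infty)$ is nonincreasing, and it tends to zero along $\{k_j\}$ because $p^k,q^k\to0$. Consequently $\|v^k-v^\infty\|_H^2\le E_k(v^\infty)\to0$. □

Theorem 6.1 contains [11, Theorem 7.1]. This includes the endpoint $\tau=0.6$, where the coefficient $\tau-3/5$ used there to control the primal increments vanishes.

## 7 Convergence rate

Summing (4.3) already gives an ergodic $O(1/t)$ rate. To recover also the constant in [11, Theorem 8.1], we first replace the weight $\mu/2$ in (4.1) by $3/4$. This section needs only the existence of the iterates.

**Theorem 7.1** *Let $\{w^k\}$ be generated by (2.2) with $\tau\ge0.5$. For an integer $t\ge1$, put $\tilde w_t=\frac1t\sum_{k=1}^t\tilde w^k$. Then $\tilde w_t\in\Omega$ and*

$$\Gamma(\tilde w_t,w)\le\frac1{2t}\Big(\|v^1-v\|_H^2+N_1+\tfrac34S_1\Big)\qquad\forall w\in\Omega.\tag{7.1}$$

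**Proof.** Put $\eta=3/(2\mu)\in(0,1]$. Lemma 4.1 and the definition of $R_k$ give, respectively,

$$\begin{aligned}
R_k&\ge\tfrac\mu2(S_{k+1}-S_k)+(1-\eta)\|d^k\|^2,\\
R_k&=\mu\|p^k+d^k/\mu\|^2+\mu\|q^k+d^k/\mu\|^2+(1-\tfrac2\mu)\|d^k\|^2\ \ge\ (1-\tfrac43\eta)\|d^k\|^2.
\end{aligned}$$

Combining them with weights $\eta$ and $1-\eta$, we get

$$R_k\ge\tfrac34(S_{k+1}-S_k)+(1-\eta)(1-\tfrac\eta3)\|d^k\|^2\ge\tfrac34(S_{k+1}-S_k).$$

Insert this into (3.3) and sum over $k=1,\dots,t$. The terminal expression $\|v^{t+1}-v\|_H^2+N_{t+1}+\frac34S_{t+1}$ is nonnegative by (3.1), so

$$2\sum_{k=1}^t\Gamma(\tilde w^k,w)\le\|v^1-v\|_H^2+N_1+\tfrac34S_1.$$

The convexity of $\Omega$ and of $\Gamma(\cdot,w)$ finishes the proof. □

In our notation, the bound of [11, Theorem 8.1] is (7.1) with $\frac45S_1$ in place of $\frac34S_1$, for $\tau\ge0.6$. It therefore follows from Theorem 7.1.

## 8 Conclusions

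Under (A1)–(A3), we have reproved the convergence of (1.2) on the sharp range $\tau>0.5$. We have also obtained its ergodic rate for $\tau\ge0.5$. The indefiniteness costs only Lemma 4.1, which consists of nonexpansiveness and the identity (1.3).

This saving does not depend on the three-block structure. Suppose that increments $e^k$ satisfy $\|e^{k+1}\|\le\|e^k+K^Td^k\|$ for some matrix $K$, as they do in the Chambolle–Pock method once the step sizes are absorbed into $K$. Then (1.3) gives at once

$$\|e^k\|^2+2(d^k)^TKe^k+\|d^k\|^2\ge\tfrac12\big(\|e^{k+1}\|^2-\|e^k\|^2\big)+\|e^k+\tfrac12K^Td^k\|^2+\big(1-\tfrac34\|K\|^2\big)\|d^k\|^2.$$

The last coefficient is positive exactly under the known condition $\|K\|^2<4/3$.

## References

[1] S. Banert, M. Upadhyaya and P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, version of 2023.

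[2] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[3] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program., 155 (2016), pp. 57–79.

[4] S. Dai and M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482, 2026.

[5] R. Glowinski and A. Marrocco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, RAIRO Anal. Numér., 9 (1975), pp. 41–76.

[6] Y. Gu, B. Jiang and D. Han, An indefinite-proximal-based strictly contractive Peaceman–Rachford splitting method, arXiv:1506.02221.

[7] B. S. He, L. S. Hou and X. M. Yuan, On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming, SIAM J. Optim., 25 (2015), pp. 2274–2312.

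[8] B. S. He, F. Ma and X. M. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming, Comput. Optim. Appl., 75 (2020), pp. 361–388.

[9] B. S. He, M. Tao and X. M. Yuan, A splitting method for separable convex programming, IMA J. Numer. Anal., 35 (2015), pp. 394–426.

[10] B. S. He and X. M. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[11] B. S. He and X. M. Yuan, Improving an ADMM-like splitting method via positive-indefinite proximal regularization for three-block separable convex minimization, Optimization Online, August 2016.

[12] B. S. He and X. M. Yuan, On the optimal proximal parameter of an ADMM-like splitting method for separable convex programming, Optimization Online, October 2017.

[13] Y. Li and M. Yan, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139, 2022.

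[14] Y. Ma, X. Cai, B. Jiang and D. Han, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984, 2023.

[15] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France, 93 (1965), pp. 273–299.
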